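\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title[Selecting a histogram: a short proof]{Selecting a histogram for the intensity of a random measure: a short proof of the Baraud--Birg\'e theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the oracle-type inequality of Baraud and Birg\'e for the selection of a histogram estimator of the intensity of a random measure. The estimator, the assumptions and the penalty are unchanged, and the constant 390 becomes 132. The proof rests on the remark that a coarse histogram is an average of any finer one, and that averaging contracts the Hellinger distance. We also verify the deviation assumption of the theorem from first principles for densities, Poisson processes, nonnegative random vectors and counting processes. Where the original work needs Talagrand's inequality, a random exchange of two samples is enough, and it allows smaller penalties.
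\end{abstract}
\maketitle

\section{Introduction}\label{I}
This paper revisits the rule by which Baraud and Birg\'e (2009), hereafter [BB], choose the partition of a histogram from the data. Their rule applies to the following problems.

\noindent{\bf Problem 0: Densities}. The unknown $s$ is the common density of $n$ independent observations.

\noindent{\bf Problem 1: Nonnegative vectors}. It is the vector of the means of $n$ independent nonnegative variables.

\noindent{\bf Problem 2: Poisson processes}. It is the intensity of an observed Poisson process.

\noindent{\bf Problems 3 and 4: Hazard rates and transition intensities}. It is the deterministic factor in the intensity of a counting process with a bounded number of jumps, observed $n$ times.

All these cases are governed by one result, Theorem~6 of [BB]. (Numbers and comparisons refer to the arXiv version of 2006.) It states that if each histogram satisfies a deviation inequality, then the selected one achieves, up to a constant, the best compromise between approximation error and penalty. Our object is to prove it more simply.

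Two histograms are compared through their distances to a third one, $u$, built on the common refinement of their partitions. The original proof expands the difference of these squared distances and controls the cross term. It then passes along a chain of four distances, two of which are stochastic errors. The other two are bias terms, which call for a lemma comparing the mean of a function with the projection of its square root. We use instead the fact that each histogram is an average of $u$. Since averaging contracts the distance, everything follows from a bound on a single quantity, the distance from $u$ to an arbitrary point of the model. The expansion, the chain and the projection lemma all disappear. The complete proof is in Section~\ref{B} and needs only the definitions of Section~\ref{A}.

The deepest tool of [BB] enters when the deviation assumption is checked: for Problems~0, 3 and~4 they use Talagrand's inequality for empirical processes, in a form given by Massart (2000). We replace it by a direct computation, so that the risk bounds for the particular frameworks also have self-contained proofs.

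We know of no proof of the theorem other than the original one. Later work on selection in Hellinger loss deals with other estimators. Baraud (2011) selects among arbitrary estimators with a different test and a deterministic reference measure. Sart (2014) adapts that test to histograms for Markov chains, and Baraud, Birg\'e and Sart (2017) develop it into $\rho$-estimation. As to deviation inequalities, the multinomial case of Problem~0 can already be treated without Talagrand's inequality, through the bound of Agrawal (2020) on the empirical relative entropy; see also Mourtada (2025). Those results do not cover the general nonnegative vectors which occur in Problems~3 and~4.

Several of our ingredients are borrowed. The weighted union bound and the passage from the tests to the selected partition are those of [BB], in the spirit of Birg\'e (2006). So is the idea of bounding both tails of each cell when the cells are independent. The contraction property is the classical data processing inequality; see Csisz\'ar (1967). Exchanging two samples under a normalization that the exchange preserves goes back to Vapnik and Chervonenkis, and we use it in the manner of Panchenko (2003). The Gaussian linearization of a quadratic form is standard, and we follow Hsu, Kakade and Zhang (2012).

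Section~\ref{A} recalls the procedure. Sections~\ref{U} and~\ref{F} state the risk bounds for the various problems. The main theorem is stated and proved in Section~\ref{B}, and Section~\ref{P} derives those bounds from it. Throughout, $|m|$ is the number of elements of $m$, $x\vee y$ and $x\wedge y$ are the larger and the smaller of two numbers, $x_+=x\vee0$ and $0/0=0$.

\section{Presentation of the method}\label{A}
Everything in this section is taken from [BB].

\subsection{The statistical framework}\label{A1}
Let $(\X,\A,\lambda)$ be a $\sigma$-finite measure space. Two random measures $N$ and $M$ on $\X$ are observed, where $dM=Y\,d\lambda$ for a bounded, nonnegative and jointly measurable process $Y$. They are linked to the unknown deterministic function $s\ge0$ by the conditions
\begin{equation}\label{fond}
\E[N(A)]=\E\left[\int_As\,dM\right]<+\infty,\qquad \P[N(A)>0,\ M(A)=0]=0,
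\end{equation}
for all $A\in\A$. Let $\LL$ be the set of nonnegative, possibly random, measurable functions $t$ with $\E[\int t\,dM]<+\infty$. The loss is
\[
H^2(t,t')=\int_\X\left(\sqrt t-\sqrt{t'}\right)^2dM,
\]
and $H(t,S)=\inf_{t'\in S}H(t,t')$. Being an $\mathbb{L}_2(M)$-distance between square roots, $H$ obeys the triangle inequality.

\subsection{The histograms}\label{A2}
Let $\J=\{A\in\A\,|\,\E[M(A)]<+\infty\}$. For a finite measurable partition $m$ of $\X$, the model $S_m$ consists of the elements of $\LL$ of the form $\sum_{I\in m\cap\J}t_I\1_I$, with real coefficients that may be random. The histogram on $m$ and the average on $m$ of a function $f$ are
\[
\hat s_m=\sum_{I\in m\cap\J}\frac{N(I)}{M(I)}\1_I\qquad\mbox{and}\qquad
\bar f_m=\sum_{I\in m\cap\J}\frac{\int_If\,dM}{M(I)}\1_I.
\]

\subsection{The selection rule}\label{A3}
Let $\M$ be an at most countable family of such partitions. We write $m\vee m'$ for the partition into the nonempty sets $I\cap I'$ with $I\in m$, $I'\in m'$, and set $\overline\M=\{m\vee m'\,|\,m,m'\in\M\}$, which contains $\M$. The family is subject to the following assumption.

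\medskip
\noindent{\bf H}: {\it For some $\delta\ge1$ and all $m,m'\in\M$, $|m\vee m'|\le\delta(|m|+|m'|)$.}
\medskip

\noindent It carries weights $\Delta_m\ge0$ such that
\begin{equation}\label{som}
\Sigma=\sum_{m\in\M}e^{-\Delta_m}<+\infty,
\end{equation}
and a penalty $\pen:\M\to\R_+$. Two distinct partitions are compared by means of
\[
T_{m,m'}=H^2(\hat s_m,\hat s_{m\vee m'})-H^2(\hat s_{m'},\hat s_{m\vee m'})+16[\pen(m)-\pen(m')].
\]
Exactly one of them is rejected: $m$ if $T_{m,m'}>0$, $m'$ if $T_{m,m'}<0$, and one drawn at random in case of a tie. Let $\RR_m$ be the set of those $m'\ne m$ against which $m$ is rejected, and
\[
\D(m)=\sup_{m'\in\RR_m}H^2(\hat s_m,\hat s_{m'}),\qquad\mbox{with }\sup\varnothing=0.
\]
Given $\eps>0$, the {\em penalized histogram estimator} is $\tilde s=\hat s_{\hat m}$, for any $\hat m\in\M$ such that
\begin{equation}\label{def}
\D(\hat m)\le\inf_{m\in\M}\D(m)+\eps/3.
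\end{equation}

\section{Risk bounds for a deterministic measure $M$}\label{U}
In this section $M=\lambda$, and Assumption~{\bf H} and \eqref{som} are in force. The three results below imply Theorems~1, 3 and~4 of [BB].

\subsection{Densities}
Let $N$ be the empirical distribution of $n$ independent variables with density $s$ with respect to $\lambda$.

\begin{thm}\label{dens}
If $\pen(m)\ge n^{-1}(8\delta|m|+20\Delta_m)$ for all $m\in\M$, then
\[
\E\left[H^2(\tilde s,s)\right]\le\left[132\left(\inf_{m\in\M}\left\{H^2(s,S_m)+\pen(m)\right\}+\frac{10\Sigma^2}{n}\right)+\eps\right]\wedge2.
\]
\end{thm}
In [BB] the numbers 20, 132 and 10 are 202, 390 and 101.

\subsection{Poisson intensities}
Let $N$ be a Poisson process with finite mean measure $s\,d\lambda$.

\begin{thm}\label{pois}
If $\pen(m)\ge3\delta|m|+6\Delta_m$ for all $m\in\M$, then
\[
\E\left[H^2(\tilde s,s)\right]\le132\left(\inf_{m\in\M}\left\{H^2(s,S_m)+\pen(m)\right\}+3\Sigma^2\right)+\eps.
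\]
\end{thm}

\subsection{Means of nonnegative variables}
Given $\kappa>0$ and $\tau\ge0$, say that a nonnegative variable $X$ with finite mean $\mu$ is {\em of type} $(\kappa,\tau)$ if, for $z\ge0$,
\begin{equation}\label{lap}
\log\E\left[e^{z(X-\mu)}\right]\le\frac{\kappa\mu z^2}{2(1-z\tau)}\ \ \mbox{when }z\tau<1,\qquad
\log\E\left[e^{-z(X-\mu)}\right]\le\frac{\kappa\mu z^2}{2}.
\end{equation}
Let $N_1,\ldots,N_n$ be independent and of type $(\kappa,\tau)$, with means $s(1),\ldots,s(n)$. We take for $\lambda$ the counting measure on $\X=\{1,\ldots,n\}$ and set $N(A)=\sum_{i\in A}N_i$.

\begin{thm}\label{vect}
Let $L=(2\kappa)\vee\tau$. If $\pen(m)\ge\delta(\kappa+L)|m|+3L\Delta_m$ for all $m\in\M$, then
\[
\E\left[H^2(\tilde s,s)\right]\le132\left(\inf_{m\in\M}\left\{H^2(s,S_m)+\pen(m)\right\}+\frac{3L\Sigma^2}{2}\right)+\eps.
\]
\end{thm}
The statement in [BB] has $\kappa K^2\ge L$ in place of $L$, where $K^2=2$ if $\tau\le\kappa$ and $K^2=\tau/\kappa+\sqrt{2\tau/\kappa-1}$ otherwise.

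\section{Risk bounds for counting processes}\label{F}
Let $\X$ be an interval of $\R_+$, $N=\sum_{j=1}^nN^j$ and $Y=\sum_{j=1}^nY^j$. Here the $N^j$ are i.i.d.\ counting processes with $N^j(\X)\le k$ for some positive integer $k$, the $Y^j$ are i.i.d.\ processes with values in $[0,1]$, and \eqref{fond} holds. This is the setting in which [BB] treat Problems~3 and~4.

\begin{thm}\label{count}
Suppose that {\bf H} holds, that $\Gamma=\int_\X s\,d\lambda$ is finite and that, for some $\kappa'>0$ and every cell $I$ of a partition in $\overline\M$,
\begin{equation}\label{var}
\Var\left[\int_IsY^1d\lambda\right]\le\kappa'\,\E\left[\int_IsY^1d\lambda\right].
\end{equation}
Set $\eta=k/(k+\Gamma)$ and let the weights $\Delta'_m\ge0$ satisfy $\Sigma'=\sum_{m\in\M}e^{-\eta\Delta'_m}<+\infty$. If $\pen(m)\ge16\delta(k+\kappa')|m|+40k\Delta'_m$ for all $m\in\M$, then
\[
\E\left[H^2(\tilde s,s)\right]\le132\left(\E\left[\inf_{m\in\M}\left\{H^2(s,S_m)+\pen(m)\right\}\right]+\frac{40k(\Sigma')^2}{\eta}\right)+\eps.
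\]
\end{thm}
This is Theorem~5 of [BB] with 40 and 132 in place of 404 and 390. There, \eqref{var} is stated for intervals and applied to the cells, so the partitions are implicitly made of intervals.

\section{The unifying result}\label{B}
We return to the general framework of Section~\ref{A}, with the deviation assumption of [BB].

\medskip
\noindent{\bf H'}: {\it For some positive $a,b,c$, all $m\in\overline\M$ and all $z\ge0$,}
\[
\P\left[H^2(\hat s_m,\bar s_m)\ge c|m|+bz\right]\le ae^{-z}.
\]

\begin{thm}\label{main}
Suppose that {\bf H}, {\bf H'} and \eqref{som} hold and that
\[
\pen(m)\ge c\delta|m|+b\Delta_m\quad\mbox{for all }m\in\M.
\]
Then, for any $\hat m$ satisfying \eqref{def}, the risk of $\tilde s=\hat s_{\hat m}$ obeys
\[
\E\left[H^2(\tilde s,s)\right]\le132\left(\E\left[\inf_{m\in\M}\left\{H^2(s,S_m)+\pen(m)\right\}\right]+\frac{ab\Sigma^2}{2}\right)+\eps.
\]
\end{thm}
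This is Theorem~6 of [BB], with 132 in place of 390 and without their restriction $c\ge1$. The proof uses the inequality
\begin{equation}\label{contr}
H(\bar f_m,t)\le H(f,t)\quad\mbox{for }t\in S_m,
\end{equation}
which is Lemma~\ref{avg} below. Since $\overline\M$ is countable, we may discard a null event and assume that $N(\X)$ and $\int s\,dM$ are finite and that, for every cell $I\in\J$ of a partition in $\overline\M$, $M(I)$ is finite and $N(I)=0$ whenever $M(I)=0$.

\begin{proof}
Let
\[
\xi=\sup_{m,m'\in\M}\left[H^2(\hat s_{m\vee m'},\bar s_{m\vee m'})-\pen(m)-\pen(m')\right]_+.
\]
By {\bf H}, $\pen(m)+\pen(m')\ge c|m\vee m'|+b(\Delta_m+\Delta_{m'})$. Summing {\bf H'} over the pairs gives $\P[\xi>bz]\le a\Sigma^2e^{-z}$ for $z\ge0$, hence $\E[\xi]\le ab\Sigma^2$.

The rest is deterministic. Fix $m\in\M$ and $t\in S_m$, and set
\[
R=H^2(s,t)+2\pen(m)+\xi.
\]
Let $m'\in\M$ and $u=\hat s_{m\vee m'}$. As $t$ also lies in $S_{m\vee m'}$, \eqref{contr} gives $H(\bar s_{m\vee m'},t)\le H(s,t)$, so that
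\begin{equation}\label{key}
H^2(u,t)\le2H^2(u,\bar s_{m\vee m'})+2H^2(s,t)\le2[R+\pen(m')-\pen(m)].
\end{equation}
Now $\int_Iu\,dM=N(I)$ for $I\in m\cap\J$, which means that $\hat s_m=\bar u_m$. By \eqref{contr} again, $H(\hat s_m,t)\le H(u,t)$ and therefore $H(\hat s_m,u)\le2H(u,t)$. If $m'\in\RR_m$, then $T_{m,m'}\ge0$ and
\begin{align*}
H^2(\hat s_m,\hat s_{m'})&\le2H^2(\hat s_m,u)+2H^2(\hat s_{m'},u)\\
&\le4H^2(\hat s_m,u)+32[\pen(m)-\pen(m')]\\
&\le16H^2(u,t)+32[\pen(m)-\pen(m')]\;\le\;32R.
\end{align*}
Thus $\D(m)\le32R$. If $\hat m\ne m$, one of the two is rejected against the other, so that in all cases
\[
H^2(\tilde s,\hat s_m)\le\D(m)\vee\D(\hat m)\le32R+\eps/3.
\]
Moreover $H^2(\hat s_m,t)\le2R$, by \eqref{key} with $m'=m$, and $H^2(t,s)\le R$. Since $(x+y+z)^2\le\frac32x^2+6y^2+6z^2$, we get $H^2(\tilde s,s)\le66R+\eps/2$. It remains to take the infimum over $t$ and $m$, and then the expectation.
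\end{proof}

\begin{lem}\label{avg}
Inequality \eqref{contr} holds for every $m\in\overline\M$ and every nonnegative $M$-integrable function $f$.
\end{lem}
\begin{proof}
Let $\|\cdot\|_I$ be the norm of $\mathbb{L}_2(I,M)$. Both $\bar f_m$ and $t$ are constant on each $I\in m\cap\J$ and vanish elsewhere. Hence, by the triangle inequality,
\[
H^2(\bar f_m,t)=\sum_{I\in m\cap\J}\left(\|\sqrt f\|_I-\|\sqrt t\|_I\right)^2
\le\sum_{I\in m\cap\J}\|\sqrt f-\sqrt t\|_I^2\le H^2(f,t).\qedhere
\]
\end{proof}

\noindent{\em Remark:} In Section~6 of [BB], the average $\bar s_m$ and the integrals in the proof are printed with $\lambda$ in place of $M$. This makes no difference when $M=\lambda$. For a random $M$ one must read $M$, as we have done. That is the form of {\bf H'} which [BB] verify for counting processes, and the theorem would fail with $\lambda$-averages. Indeed, let $\lambda$ be the counting measure on $\X=\{1,2\}$, $s=(2n,0)$ and $N=(n,0)$. Let $Y$ equal $(1-1/n,1/n)$ or $(1/n,1-1/n)$ with probability $1/2$ each, and let $\M$ contain only $m=\{\X\}$. Then \eqref{fond} holds and $\hat s_m=n$ is exactly the $\lambda$-average of $s$, so one could take $a=b=c=\pen(m)=\Sigma=1$. Yet $H^2(s,S_m)\le2$, while the risk is at least $n\E[Y(2)]=n/2$.

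\section{Proofs of the particular risk bounds}\label{P}

\subsection{Two deviation inequalities}\label{P0}
To deduce Theorems~\ref{dens}--\ref{count} from Theorem~\ref{main}, we need {\bf H'} in each framework. Since
\begin{equation}\label{cells}
H^2(\hat s_m,\bar s_m)=\sum_{I\in m\cap\J}\left(\sqrt{N(I)}-\sqrt{\textstyle\int_Is\,dM}\right)^2,
\end{equation}
we consider finitely many nonnegative variables $X_I$, $I\in m$, with means $\mu_I$, and bound the upper tail of
\[
\chi^2=\sum_{I\in m}\left(\sqrt{X_I}-\sqrt{\mu_I}\right)^2.
\]
Terms with $\mu_I=0$ vanish a.s., so we assume in the proofs that all $\mu_I$ are positive. The first inequality is the consequence of Theorem~7 of [BB] on which their risk bounds rely.

\begin{thm}\label{dev1}
If the $X_I$ are independent and of type $(\kappa,\tau)$, and $L=(2\kappa)\vee\tau$, then
\[
\P\left[\chi^2\ge(\kappa+L)|m|+3Lx\right]\le e^{-x}\quad\mbox{for all }x\ge0.
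\]
\end{thm}
\begin{proof}
Fix $I$ and $r>0$, and write $X=X_I$, $\sigma=\sqrt{\mu_I}$ and $U=(\sqrt X-\sigma)^2$. If $\sqrt X\le\sigma-r$, then $\sigma^2-X\ge r\sigma$. By Markov's inequality and \eqref{lap} with $z=r/(\kappa\sigma)$, this has probability at most $e^{-r^2/(2\kappa)}$.

If $\sqrt X\ge\sigma+r$, then $X-\sigma^2\ge r(2\sigma+r)$. For $z=r/[L(\sigma+r)]$ we have $1-z\tau\ge\sigma/(\sigma+r)$, so the first bound in \eqref{lap} is at most $\kappa zr\sigma/(2L)\le zr\sigma$. The probability of this event is thus at most $\exp[zr\sigma-zr(2\sigma+r)]=e^{-r^2/L}$.

Therefore $\P[U\ge y]\le2e^{-y/L}$ for $y>0$, and $\E[U^q]\le2\,q!\,L^q$ for all integers $q\ge2$. Letting $z$ tend to 0 in \eqref{lap} shows that $\Var(X)\le\kappa\sigma^2$, whence $\E[U]\le\Var(X)/\sigma^2\le\kappa$. It follows that
\[
\E\left[e^{U/(3L)}\right]\le1+\frac{\kappa}{3L}+2\sum_{q\ge2}3^{-q}=1+\frac{\kappa+L}{3L}\le e^{(\kappa+L)/(3L)}.
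\]
We multiply these bounds over $I$ and apply Markov's inequality.
\end{proof}

The second inequality improves Theorem~8 of [BB], which has 202 in place of 20 and assumes identically distributed vectors.

\begin{thm}\label{dev2}
Let $X_I=\sum_{j=1}^nX_{I,j}$, where the vectors $\mathbf X_j=(X_{I,j})_{I\in m}$ are independent with nonnegative coordinates. Suppose that, for some positive $A$ and $\kappa$,
\[
\sum_{I\in m}X_{I,j}\le A\ \mbox{ a.s.\ for all }j\qquad\mbox{and}\qquad\Var(X_I)\le\kappa\mu_I\ \mbox{ for all }I.
\]
Then
\[
\P\left[\chi^2\ge8\kappa|m|+20Ax\right]\le e^{-x}\quad\mbox{for all }x\ge0.
\]
\end{thm}
\begin{proof}
Dividing the variables and $\kappa$ by $A$, we may take $A=1$. Let $(\mathbf X'_j)_j$ be an independent copy of $\mathbf X=(\mathbf X_j)_j$, with sums $X'_I$, and set
\[
W_I=X_I+X'_I+\mu_I,\qquad D_{I,j}=X_{I,j}-X'_{I,j},\qquad v_j=\left(D_{I,j}/\sqrt{W_I}\right)_{I\in m}.
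\]
Note that
\begin{equation}\label{sums}
\sum_{I}|D_{I,j}|\le2\qquad\mbox{and}\qquad\mu_I+\sum_j|D_{I,j}|\le W_I.
\end{equation}
Given $\mathbf X$, the means of $X_I-X'_I$ and $W_I$ are $X_I-\mu_I$ and $X_I+2\mu_I$. Hence, by the Cauchy--Schwarz inequality,
\[
\chi^2\le2\sum_I\frac{(X_I-\mu_I)^2}{X_I+2\mu_I}\le2\sum_I\E\left[\left.\frac{(X_I-X'_I)^2}{W_I}\,\right|\mathbf X\right]
=2\,\E\Big[\big\|{\textstyle\sum_jv_j}\big\|^2\,\Big|\,\mathbf X\Big],
\]
where $\|\cdot\|$ is the Euclidean norm. Exchanging $\mathbf X_j$ and $\mathbf X'_j$ preserves the joint distribution and the $W_I$, so it changes the sign of $v_j$ and leaves the other $v_l$ as they are. If $\epsilon_1,\ldots,\epsilon_n$ are independent uniform signs, independent of both samples, Jensen's inequality then gives
\begin{equation}\label{sym}
\E\left[e^{\chi^2/20}\right]\le\E\left[e^{\|\sum_jv_j\|^2/10}\right]=\E\left[e^{\|\sum_j\epsilon_jv_j\|^2/10}\right].
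\end{equation}

Let us fix the two samples. The eigenvalues $\gamma_i$ of the quadratic form $y\mapsto\sum_j\langle y,v_j\rangle^2$ add up to $\sum_j\|v_j\|^2$. They lie in $[0,2]$ since, by \eqref{sums},
\[
\sum_j\langle y,v_j\rangle^2\le\sum_j\Big(\sum_I|D_{I,j}|\Big)\Big(\sum_I\frac{y_I^2|D_{I,j}|}{W_I}\Big)\le2\|y\|^2.
\]
For a standard Gaussian vector $G$ we have $e^{\|y\|^2/10}=\E_G[e^{\langle G,y\rangle/\sqrt5}]$. Using $\cosh w\le e^{w^2/2}$, and then $-\log(1-w)\le5w/3$ on $[0,2/5]$, we obtain
\begin{equation}\label{gauss}
\E_\epsilon\left[e^{\|\sum_j\epsilon_jv_j\|^2/10}\right]\le\E_G\left[e^{\sum_j\langle G,v_j\rangle^2/10}\right]
=\prod_i\left(1-\frac{\gamma_i}{5}\right)^{-1/2}\le e^{\sum_j\|v_j\|^2/6}.
\end{equation}

Finally, \eqref{sums} shows that $\|v_j\|^2\le Z_j\le2$, where $Z_j=\sum_ID_{I,j}^2/(\mu_I+|D_{I,j}|)$. The $Z_j$ are independent, and $\sum_j\E[Z_j]\le\sum_I2\Var(X_I)/\mu_I\le2\kappa|m|$. As $e^{1/3}<7/5$, convexity gives $e^{w/6}\le1+w/5$ on $[0,2]$. By \eqref{sym} and \eqref{gauss},
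\[
\E\left[e^{\chi^2/20}\right]\le\prod_j\left(1+\E[Z_j]/5\right)\le e^{2\kappa|m|/5},
\]
and Markov's inequality concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{dens}}
For $m\in\overline\M$, let $X_{I,j}$ be $1/n$ if the $j$-th observation falls in $I$ and 0 otherwise. Then $X_I=N(I)$, and Theorem~\ref{dev2} applies with $A=\kappa=1/n$. By \eqref{cells}, {\bf H'} holds with $a=1$, $b=20/n$ and $c=8/n$, and we apply Theorem~\ref{main}. Besides, $H^2(\tilde s,s)\le\int(\tilde s+s)\,d\lambda\le2$.\qed

\subsection{Proofs of Theorems~\ref{pois} and~\ref{vect}}
A sum of independent variables of type $(\kappa,\tau)$ is of the same type. In the setting of Theorem~\ref{vect} we may therefore apply Theorem~\ref{dev1} to $X_I=N(I)$. By \eqref{cells}, {\bf H'} holds with $a=1$, $b=3L$ and $c=\kappa+L$.

For a Poisson process the $N(I)$ are also independent. They are of type $(1,1)$, because a Poisson variable $X$ with mean $\mu$ satisfies $\log\E[e^{z(X-\mu)}]=\mu(e^z-z-1)$ for all real $z$. Then $L=2$, and {\bf H'} holds with $a=1$, $b=6$ and $c=3$. Both results now follow from Theorem~\ref{main}.\qed

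\subsection{Proof of Theorem~\ref{count}}
Fix $m\in\overline\M$. Let $\chi_1^2$ and $\chi_2^2$ be the statistics $\chi^2$ built from $X_{I,j}=N^j(I)$ and from $X_{I,j}=\int_IsY^jd\lambda$ respectively. By \eqref{fond} the $\mu_I$ are the same for both, so \eqref{cells} gives
\[
H^2(\hat s_m,\bar s_m)\le2\chi_1^2+2\chi_2^2.
\]
Theorem~\ref{dev2} applies to $\chi_1^2$ with $A=\kappa=k$, since $N^j(I)^2\le kN^j(I)$. By \eqref{var}, it applies to $\chi_2^2$ with $A=\Gamma$ and $\kappa=\kappa'$, unless $\Gamma=0$, in which case $\chi_2^2=0$. Thus {\bf H'} holds with $a=2$, $b=40(k+\Gamma)=40k/\eta$ and $c=16(k+\kappa')$. We conclude by Theorem~\ref{main} with $\Delta_m=\eta\Delta'_m$.\qed

\section*{References}
{\small
\setlength{\parskip}{1mm}

AGRAWAL, R. (2020). Finite-sample concentration of the multinomial in relative entropy. {\it IEEE Trans.\ Inform.\ Theory} {\bf 66}, 6297--6302.

BARAUD, Y. (2011). Estimator selection with respect to Hellinger-type risks. {\it Probab.\ Theory Relat.\ Fields} {\bf 151}, 353--401.

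BARAUD, Y.\ and BIRG\'E, L. (2009). Estimating the intensity of a random measure by histogram type estimators. {\it Probab.\ Theory Relat.\ Fields} {\bf 143}, 239--284. Preprint arXiv:math/0608663 (2006).

BARAUD, Y., BIRG\'E, L.\ and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent.\ Math.} {\bf 207}, 425--517.

BIRG\'E, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann.\ Inst.\ Henri Poincar\'e Probab.\ Statist.} {\bf 42}, 273--325.

CSISZ\'AR, I. (1967). Information-type measures of difference of probability distributions and indirect observations. {\it Studia Sci.\ Math.\ Hungar.} {\bf 2}, 299--318.

HSU, D., KAKADE, S.M.\ and ZHANG, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. {\it Electron.\ Commun.\ Probab.} {\bf 17}, no.~52.

MASSART, P. (2000). Some applications of concentration inequalities to statistics. {\it Ann.\ Fac.\ Sci.\ Toulouse Math.} {\bf 9}, 245--303.

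MOURTADA, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint arXiv:2504.21787.

PANCHENKO, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. {\it Ann.\ Probab.} {\bf 31}, 2068--2081.

SART, M. (2014). Estimation of the transition density of a Markov chain. {\it Ann.\ Inst.\ Henri Poincar\'e Probab.\ Statist.} {\bf 50}, 1028--1068.

}
\end{document}
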